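\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ric}[1]{\ensuremath{(\mathrm R_{#1})}}

\begin{document}
\title{A short proof for the scalar cone-constrained LQ problem\\ with a random jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Dong's theorem on linear-quadratic control with a scalar state, bounded random coefficients, controls in a closed cone, and one jump at a default time. As in his paper, the default time has bounded intensity and satisfies the density and immersion hypotheses, and the cost weights are nonnegative and of standard or singular type. The theorem says that two coupled Riccati backward stochastic differential equations (BSDEs) have a bounded solution, which gives the value and an optimal feedback. We read the known Lipschitz approximations of these equations as value functions for the constraint $|u|\le n|X|$, which makes them monotone and bounded. One energy inequality then gives their convergence. The two cases are treated together, with no comparison theorem, no existence theorem for quadratic BSDEs, and no decomposition at the default time.
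\end{abstract}

\section{Introduction}

In a linear-quadratic (LQ) problem one steers a linear system so as to minimize a quadratic cost, and the answer is encoded in a Riccati equation. With random coefficients this equation is a BSDE \cite{Bis}, whose generator is not Lipschitz. It was solved by Kohlmann and Tang \cite{KT} for a scalar state and by Tang \cite{T1,T2} in the matrix case. Hu and Zhou \cite{HZ} treated a scalar state with controls in a closed cone. Two Riccati equations are then needed, one for each sign of the state.

Dong \cite{D} added a jump at a default time. The jump can change the sign of the state, so the two equations are coupled. They take the form
\begin{equation}\label{intro}
\begin{aligned}
dP_t&=-h^+_\infty(t,\Theta_t)\,dt+Z_t\,dW_t+\bar Z_t\,dM_t,& P_T&=G,\\
dN_t&=-h^-_\infty(t,\Theta_t)\,dt+\Lambda_t\,dW_t+\bar\Lambda_t\,dM_t,& N_T&=G,
\end{aligned}
\end{equation}
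where $M$ is the compensated default indicator, $\Theta$ collects the six unknowns, and $h^\pm_\infty$ are infima over the cone. His main result consists of Theorems 3.4 and 4.1 of \cite{D}. It assumes bounded coefficients, a default time as in Assumption \ref{asm1} below, and nonnegative weights of standard or singular type. It states that \eqref{intro} has a bounded nonnegative solution, uniformly positive in the singular case, that the minimizers in $h^\pm_\infty$ give an optimal feedback, and that the value function is
\[
V(t,x)=\tfrac12P_t(x^+)^2+\tfrac12N_t(x^-)^2 .
\]
We prove all of this in Theorems \ref{exist} and \ref{optimal}, after correcting a misprint in the equations (Remark \ref{misprint}). The proof also gives uniqueness of such a solution, and does not use the condition $E\ge-1$ that \cite{D} puts on the jump coefficient.

We know of two earlier ways to solve such a system for a general closed cone. Dong splits it at the default time, following \cite{ABE,KL}. He solves a family of post-default equations by the theorems of \cite{HZ}, and chooses the solutions measurably in the default time. He then solves the pre-default equations by Kobylanski's theory of quadratic BSDEs \cite{Kob}, with a different auxiliary equation in each of the two cases.

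The second way, which is the closest to ours, is due to Hu, Shi and Xu \cite{HSX} for Poisson jumps; see also \cite{SX} and, for games, \cite{TLX}. There the infima are restricted to a ball of radius $n$, which makes the system Lipschitz. A comparison theorem for multidimensional BSDEs with jumps is proved, and its hypotheses are checked for the truncated system. It is used to order the approximations and to trap them between auxiliary solutions. A separate argument gives strong convergence.

We keep this truncation and shorten the rest in two ways.
\begin{enumerate}
\item \emph{Verification comes before existence.} The verification argument is needed in any case. It also applies to the truncated system, with no prior knowledge of the sign or boundedness of its solution, and identifies that solution with the value of the LQ problem under the constraint $|u_s|\le n|X_{s-}|$. This value decreases in $n$ and inherits the elementary bounds on the cost. The comparison theorem and the auxiliary equations are therefore unnecessary.
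\item \emph{One inequality gives the limit.} In the usual exponential energy estimate we use the identity $|z_1|^2+|z_2|^2=|z_1-z_2|^2+2\ip{z_1}{z_2}$. The error term is then affine in each integrand, so it passes directly to a weak limit. The same inequality gives both the a priori bound and strong convergence (Lemma \ref{energy}).
\end{enumerate}
The other ingredients are known. The It\^o computation for $(x^\pm)^2$ and the stopping argument for admissibility follow \cite{HZ,D}. The exponential test function and the use of a weak limit come from \cite{Kob}. Studying a Riccati equation through the value function is a classical idea; see \cite{KT,T2} and, for cone constraints with jumps, Czichowsky and Schweizer \cite{CS}. No theorem of these papers is used below. We rely only on the standard facts (F1)--(F5) of Section \ref{model}.

Section \ref{model} sets up the problem and bounds the cost. Section \ref{riccati} derives and solves the Riccati equations. Section \ref{solve} gives the optimal feedback, and Section \ref{portfolio} recovers the mean-variance frontier of \cite{D}.

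\section{The model and its assumptions}\label{model}

Fix $T>0$ and a complete probability space carrying a random time $\tau$ and a $k$-dimensional Brownian motion $W$ with augmented filtration $\mathbb F=(\mathcal F_t)$. Put $L_t=1_{\{\tau\le t\}}$. Let $\mathbb G=(\mathcal G_t)_{t\le T}$ be the smallest filtration that satisfies the usual conditions and makes $W$ and $L$ adapted. Unless stated otherwise, all notions refer to $\mathbb G$. We write $\EE_t=\EE[\,\cdot\,|\mathcal G_t]$ and $x^{\pm,2}=(x^\pm)^2$, and ``a.e.'' refers to $dt\otimes d\mathbb P$. On the letters $H,h,\xi,U$ the superscripts $\pm$ are only labels. The constant $c$ may change from line to line.

\begin{asm}\label{asm1}
For $t\le T$ the law of $\tau$ given $\mathcal F_t$ has a positive density $\alpha_t(\cdot)$ on $\RR_+$, and $\alpha_T(t)=\alpha_t(t)$. For some bounded $\mathbb F$-predictable $\lambda\ge0$, the process $M_t=L_t-\int_0^t\tl_s\,ds$ is a martingale, where $\tl_s=(1-L_{s-})\lambda_s$.
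\end{asm}

In particular $\mathbb P(\tau\le t\,|\,\mathcal F_T)$ is $\mathcal F_t$-measurable. This is the immersion property, so $W$ is a $\mathbb G$-Brownian motion.

Let $\Gamma\subseteq\RR^m$ be a nonempty closed cone, not necessarily convex. The set $\cU$ of admissible controls consists of the predictable $\Gamma$-valued $u$ with $\EE\int_0^T|u_s|^2ds<\infty$. For $(t,x)\in[0,T]\times\RR$, the state, cost and value are given by
\begin{gather}
dX_s=(A_sX_{s-}+B_su_s)\,ds+(C_sX_{s-}+D_su_s)\,dW_s+(E_sX_{s-}+F_su_s)\,dM_s,\quad X_t=x,\label{state}\\
J(t,x,u)=\frac12\EE_t\Big[GX_T^2+\int_t^T\big(Q_sX_s^2+\ip{R_su_s}{u_s}\big)ds\Big],\qquad
V(t,x)=\operatorname*{ess\,inf}_{u\in\cU}J(t,x,u).\notag
\end{gather}

\begin{asm}\label{asm2}
The coefficients are bounded and predictable, with $A,E,Q\in\RR$, $B,F\in\RR^{1\times m}$, $C\in\RR^k$, $D\in\RR^{k\times m}$ and $R\in\RR^{m\times m}$ symmetric. The weight $G$ is bounded and $\mathcal G_T$-measurable. For some constants $g\ge0$ and $\delta>0$,
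\begin{equation}\label{pos}
Q\ge0,\qquad R\ge0,\qquad G\ge g,\qquad R+gD'D\ge\delta I .
\end{equation}
\end{asm}

Both assumptions hold throughout. Condition \eqref{pos} contains the two cases of \cite{D}, in each of which $Q,R,G\ge0$. In the \emph{standard case} $R$ is uniformly positive definite, and we take $g=0$. In the \emph{singular case} $G$ and $D'D$ are uniformly positive, and we take for $g$ a positive lower bound of $G$.

Let $\cH$ be the Hilbert space of predictable $\RR^k\times\RR$-valued pairs $(Z,\bar Z)$ with
\[
\|(Z,\bar Z)\|_\cH^2=\EE\int_0^T\big(|Z_t|^2+\tl_t\bar Z_t^2\big)dt<\infty .
\]
We always take $\bar Z=0$ on $\{\tl=0\}$, which affects none of the equations. We use the following standard facts.

\begin{itemize}
\item[(F1)] Under immersion, every square-integrable martingale is its initial value plus $\int Z\,dW+\int\bar Z\,dM$ for some $(Z,\bar Z)\in\cH$ \cite[Theorem 2.3]{Kus}.

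\item[(F2)] Consider a system $dY=-f(t,Y_-,Z,\bar Z)\,dt+Z\,dW+\bar Z\,dM$ with bounded terminal value. Let $f$ be predictable, bounded at the origin, and uniformly Lipschitz in $(y,z,\tl\bar z)$. Then there is a unique solution with $\EE\sup|Y|^2<\infty$ and integrands in $\cH$. This is the usual contraction argument for the theorem of Pardoux and Peng \cite{PP}: (F1) solves the equation with frozen generator, and by It\^o's formula the differences of two such solutions satisfy, for every $\beta>0$,
\[
\EE\int_0^Te^{\beta t}\Big(\frac\beta2|Y^1-Y^2|^2+|Z^1-Z^2|^2+\tl|\bar Z^1-\bar Z^2|^2\Big)dt\le\frac2\beta\,\EE\int_0^Te^{\beta t}|f^1-f^2|^2dt .
\]

\item[(F3)] An SDE with Lipschitz coefficients driven by finitely many semimartingales has a unique c\`adl\`ag solution \cite[Theorem V.7]{Pro}. By the Burkholder--Davis--Gundy and Gronwall inequalities, a solution of \eqref{state} has $\EE\sup X^2<\infty$ if $u\in\cU$, and $\EE\sup X^4<\infty$ if $|u|\le n|X_-|$ for a constant $n$.

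\item[(F4)] It\^o's formula holds for $\psi\in C^1(\RR)$ with Lipschitz derivative, with any Borel version of $\psi''$ \cite[Theorem IV.71]{Pro}.

\item[(F5)] If a function is predictable in $(t,\omega)$, continuous in $v$, and attains its minimum over a fixed closed subset of $\RR^m$, then it has a predictable minimizer \cite[Theorem 14.37]{RW}.
\end{itemize}

The upper and lower bounds for $P$ and $N$ will come from the following estimate of the cost.

\begin{lem}\label{cost}
There are constants $K_0$ and $\eps_0\in(0,1]$ such that, for all $(t,x)$, we have $2J(t,x,0)\le K_0x^2$ and
\begin{equation}\label{coercive}
\EE_t\Big[gX_\rho^2+\int_t^\rho\ip{Ru}{u}\,ds\Big]\ge\eps_0\Big(gx^2+\EE_t\int_t^\rho|u|^2ds\Big)
\end{equation}
for every $u\in\cU$ and every stopping time $\rho$ with values in $[t,T]$. In particular $2J(t,x,u)\ge\eps_0gx^2$.
\end{lem}

\begin{proof}
By It\^o's formula and (F3), $X^2-\int\mu\,ds$ is a martingale, where
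\[
\mu=2X(AX+Bu)+|CX+Du|^2+\tl(EX+Fu)^2 .
\]
If $u=0$, then $\mu\le cX^2$, so $\EE_tX_s^2\le e^{cT}x^2$. This gives $K_0$. In general $\mu\ge|Du|^2-c|X|(|X|+|u|)$. With $\beta=c+gc^2/(2\delta)$, condition \eqref{pos} and Young's inequality give
\[
g(\beta X^2+\mu)+\ip{Ru}{u}\ge\tfrac\delta2|u|^2 .
\]
Apply the product rule to $e^{\beta(s-t)}gX_s^2$ on $[t,\rho]$. It shows that $e^{\beta T}$ times the left side of \eqref{coercive} is at least $gx^2+\frac\delta2\EE_t\int_t^\rho|u|^2ds$.
\end{proof}

\section{Existence for the stochastic Riccati equations}\label{riccati}

\subsection{Form of the equations}

Suppose that $dP=-f\,ds+Z\,dW+\bar Z\,dM$ and $dN=-\hat f\,ds+\Lambda\,dW+\bar\Lambda\,dM$, with integrands in $\cH$, and write
\[
\Theta_s=(P_{s-},Z_s,\bar Z_s,N_{s-},\Lambda_s,\bar\Lambda_s).
\]
Let $X$ solve \eqref{state} for a predictable $\Gamma$-valued $u$ with $\int_t^T|u|^2ds<\infty$ a.s. We compute the drift of
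\begin{equation}\label{S}
S_s=P_sX_s^{+,2}+N_sX_s^{-,2}+\int_t^s\big(QX^2+\ip{Ru}{u}\big)dr .
\end{equation}
Assume that $u$ or $(\bar Z,\bar\Lambda)$ is pathwise bounded, as it will be in each application. Then the integrands below are pathwise integrable, and the jump can be compensated.

Let $\psi(x)=x^{+,2}$, with $\psi''(0)=0$, and put $b=AX_-+Bu$, $\sigma=CX_-+Du$ and $j=EX_-+Fu$. By (F4) and the product rule, $P\psi(X)$ is a local martingale plus the time integral of
\[
-f\psi+P_-\big\{(b-\tl j)\psi'+\tfrac12|\sigma|^2\psi''\big\}+\ip{\sigma}{Z}\psi'+\tl(P_-+\bar Z)\big\{\psi(X_-+j)-\psi\big\},
\]
where an omitted argument of $\psi,\psi',\psi''$ is $X_-$. The same formula holds for $N$ and $x^{-,2}$. For $\theta=(p,z,\bar z,q,w,\bar w)$ and $v\in\RR^m$ define
\begin{equation}\label{H}
\begin{aligned}
H^+(t,\theta,v)={}&Q+\ip{Rv}{v}+p\big\{2(A+Bv)-2\tl(E+Fv)+|C+Dv|^2\big\}+2\ip{C+Dv}{z}\\
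&+\tl(p+\bar z)\big\{(1+E+Fv)^{+,2}-1\big\}+\tl(q+\bar w)(1+E+Fv)^{-,2},\\
H^-(t,\theta,v)={}&H^+\big(t,(q,w,\bar w,p,z,\bar z),-v\big).
\end{aligned}
\end{equation}
Adding the two formulas and factoring out $X_-^2$, we find that $S-\int\Phi\,ds$ is a local martingale, where
\begin{equation}\label{drift}
\Phi=\begin{cases}
X_-^2\big\{H^+(s,\Theta,u/|X_-|)-f\big\}&\text{if }X_->0,\\[2pt]
X_-^2\big\{H^-(s,\Theta,u/|X_-|)-\hat f\big\}&\text{if }X_-<0,\\[2pt]
\ip{Ru}{u}+\tl(P_-+\bar Z)(Fu)^{+,2}+\tl(N_-+\bar\Lambda)(Fu)^{-,2}&\text{if }X_-=0.
\end{cases}
\end{equation}

For $n\in\{1,2,\dots,\infty\}$ put
\[
\Gamma_n=\{v\in\Gamma:|v|\le n\},\qquad h_n^\pm(t,\theta)=\inf_{v\in\Gamma_n}H^\pm(t,\theta,v),
\]
and consider the system
\begin{equation}
\begin{aligned}
dP_t&=-h^+_n(t,\Theta_t)\,dt+Z_t\,dW_t+\bar Z_t\,dM_t,& P_T&=G,\\
dN_t&=-h^-_n(t,\Theta_t)\,dt+\Lambda_t\,dW_t+\bar\Lambda_t\,dM_t,& N_T&=G.
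\end{aligned}\tag{$\mathrm R_n$}
\end{equation}
The Riccati system \eqref{intro} is \Ric{\infty}. For finite $n$ this is the truncation of \cite{HSX,SX}.

\begin{rem}\label{misprint}
System \Ric{\infty} is (3.7)--(3.8) of \cite{D}, with the terms that do not involve $v$ moved inside the infimum, and with one correction. Both equations are printed there with the term $\ip CZ$. It\^o's formula gives $2\ip CZ$ in the first and $2\ip C\Lambda$ in the second, in agreement with (3.4)--(3.5) of \cite{D} and with \cite{HZ}.
\end{rem}

\subsection{Solvability}

\begin{defi}
A \emph{solution} of \Ric{n} consists of c\`adl\`ag adapted $P,N$ with $\EE\sup(P^2+N^2)<\infty$ and of $(Z,\bar Z),(\Lambda,\bar\Lambda)\in\cH$ that satisfy the equations, with pathwise integrable drifts. It is \emph{proper} if, for some constants $\eps\in(0,1]$ and $K$,
\begin{equation}\label{proper}
\eps g\le P\le K,\qquad \eps g\le N\le K .
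\end{equation}
\end{defi}

Thus ``proper'' means bounded and nonnegative in the standard case, and bounded and uniformly positive in the singular case. By \eqref{pos}, $p\ge\eps g$ implies $R+pD'D\ge\eps\delta I$. So a proper solution meets the constraints $R+PD'D>0$ and $R+ND'D>0$ required in \cite{D}.

We begin with two elementary properties, versions of which appear in \cite{D,HSX,TLX}. Given $\eps$ and $K$, let $\cO$ be the closed set of those $\theta$ for which $p$, $q$, $p+\bar z$ and $q+\bar w$ lie in $[\eps g,K]$.

\begin{lem}\label{ham}
\begin{enumerate}
\item[(i)] If the component $P$ of a solution stays in a closed interval, then so does $P_-+\bar Z$, a.e. The same holds for $N$ and $N_-+\bar\Lambda$. In particular \eqref{proper} implies $\Theta\in\cO$ a.e.
\item[(ii)] There is a constant $a>0$ with the following property, for a.e.\ $(t,\omega)$, all $\theta\in\cO$ and all $n\le\infty$. The infimum $h_n^+(t,\theta)$ is attained, every minimizer satisfies $|v|\le a(1+|z|)$, and
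\[
|h_n^+(t,\theta)|\le a(1+|z|^2).
\]
Consequently $h_n^+(t,\theta)=h_\infty^+(t,\theta)$ when $n\ge a(1+|z|)$. The same holds for $h_n^-$, with $w$ in place of $z$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\Xi$ be the predictable set on which $P_-+\bar Z$ is outside the interval. Since $P_{\tau-}+\bar Z_\tau=P_\tau$ on $\{\tau\le T\}$, we have $\EE\int_0^T1_\Xi\tl\,dt=\EE\int_0^T1_\Xi\,dL=0$. On $\{\tl=0\}$ we have $\bar Z=0$.

(ii) For $\theta\in\cO$, the terms $(1+E+Fv)^{\pm,2}$ in \eqref{H} have nonnegative coefficients. Dropping them leaves $\ip{(R+pD'D)v}{v}$ plus an affine function of $v$ with coefficients bounded by $c(1+|z|)$. Hence
\[
H^+(t,\theta,v)\ge\tfrac12\eps\delta|v|^2-c(1+|z|^2),\qquad H^+(t,\theta,0)\le c(1+|z|^2).
\]
The claims follow, because $H^+$ is continuous in $v$ and $\Gamma_n$ is closed and contains $0$.
\end{proof}

Next we carry out the verification argument for all $n\le\infty$ at once. Take a solution of \Ric{n}, assumed proper \emph{only if} $n=\infty$. Let $\xi^\pm$ be any predictable minimizers of $H^\pm(s,\Theta_s,\cdot)$ over $\Gamma_n$, a.e. They exist by (F5) and are square integrable: for $n<\infty$ the set $\Gamma_n$ is compact, and for $n=\infty$ Lemma \ref{ham} applies. Fix $(t,x)$ and consider the feedback
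\begin{equation}\label{feedback}
u^*_s=\xi^+_sX_{s-}^++\xi^-_sX_{s-}^-,\qquad t<s\le T,
\end{equation}
with $u^*=0$ on $[0,t]$. It turns \eqref{state} into
\begin{equation}\label{closed}
dX=X_-^+\,dU^++X_-^-\,dU^-,\qquad dU^\pm=(B\xi^\pm\pm A)\,ds+(D\xi^\pm\pm C)\,dW+(F\xi^\pm\pm E)\,dM .
\end{equation}
The $U^\pm$ are semimartingales and the maps $x\mapsto x^\pm$ are Lipschitz. By (F3), \eqref{closed} has a unique c\`adl\`ag solution with $X_t=x$. The control $u^*$ is predictable, with $\int_t^T|u^*|^2ds<\infty$ a.s. It is $\Gamma$-valued, since at most one term of \eqref{feedback} is nonzero. Finally, put $\cU_\infty(t,x)=\cU$ and
\[
\cU_n(t,x)=\{u\in\cU:\ |u_s|\le n|X_{s-}|\text{ on }(t,T]\},\qquad n<\infty,
\]
where $X$ is the state controlled by $u$ from $(t,x)$.

\begin{lem}\label{verify}
Take a solution of \Ric{n}, proper if $n=\infty$. For the control $u^*$, the process $S$ in \eqref{S} is a local martingale. For every $u\in\cU_n(t,x)$,
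\begin{equation}\label{lower}
2J(t,x,u)\ge P_tx^{+,2}+N_tx^{-,2},
\end{equation}
and equality holds for $u^*$ provided that $u^*\in\cU_n(t,x)$.
\end{lem}

\begin{proof}
Use \eqref{drift} with $f=h_n^+(\cdot,\Theta)$ and $\hat f=h_n^-(\cdot,\Theta)$. For $u^*$ all three lines vanish. For $u\in\cU_n(t,x)$ the first two are nonnegative, because $u/|X_-|\in\Gamma_n$. If $n<\infty$ the third line is zero, because $X_-=0$ forces $u=0$. If $n=\infty$ it is nonnegative by Lemma \ref{ham}(i). So $S$ is a local submartingale.

Moreover $\EE\sup|S|<\infty$ for $u\in\cU_n(t,x)$, by (F3). Indeed, if $n=\infty$ then $P,N$ are bounded and $\sup X^2$ is integrable. If $n<\infty$ then $\sup|P|$, $\sup|N|$ and $\sup X^2$ are square integrable. By dominated convergence $S$ is a submartingale, and a martingale if $u=u^*$. It remains to note that $\EE_tS_T$ and $S_t$ are the two sides of \eqref{lower}.
\end{proof}

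\begin{thm}\label{trunc}
For finite $n$, system \Ric{n} has a unique solution $(P^n,Z^n,\bar Z^n,N^n,\Lambda^n,\bar\Lambda^n)$. With the constants of Lemma \ref{cost},
\begin{equation}\label{mono}
\eps_0g\le P^{n+1}\le P^n\le K_0,\qquad \eps_0g\le N^{n+1}\le N^n\le K_0 .
\end{equation}
\end{thm}

\begin{proof}
For $|v|\le n$, the functions $H^\pm$ are affine in $(p,z,\tl\bar z,q,w,\tl\bar w)$ with uniformly bounded coefficients. So $h_n^\pm$ are Lipschitz in these variables, and (F2) applies. The feedback \eqref{feedback} satisfies $|u^*|\le n|X_-|$, so it belongs to $\cU_n(t,x)$ by (F3). Lemma \ref{verify} now gives
\[
P^n_t=\operatorname*{ess\,inf}_{u\in\cU_n(t,1)}2J(t,1,u),\qquad N^n_t=\operatorname*{ess\,inf}_{u\in\cU_n(t,-1)}2J(t,-1,u).
\]
The sets $\cU_n(t,\pm1)$ increase with $n$ and contain $0$. Together with Lemma \ref{cost}, this proves \eqref{mono} a.s.\ for each $t$. By right-continuity it holds a.s.\ for all $t$.
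\end{proof}

The passage to the limit rests on the next inequality. For $a>0$ let $\phi(y)=(e^{2ay}-1-2ay)/(2a^2)$. On $[0,\infty)$ we have
\begin{equation}\label{phi}
\phi\ge0,\qquad a\phi'(y)=e^{2ay}-1\ge0,\qquad \tfrac12\phi''=1+a\phi' .
\end{equation}

\begin{lem}\label{energy}
For $i=1,2$ let $Y^i$ be bounded, with $dY^i=-f^i\,dt+Z^i\,dW+\bar Z^i\,dM$, $(Z^i,\bar Z^i)\in\cH$ and $|f^i|\le a(1+|Z^i|^2)$. If $Y=Y^1-Y^2\ge0$, then
\[
\|(Z^1-Z^2,\bar Z^1-\bar Z^2)\|_\cH^2\le\EE\phi(Y_T)+2\,\EE\int_0^T(e^{2aY}-1)\big(1+\ip{Z^1}{Z^2}\big)dt .
\]
\end{lem}

\begin{proof}
Apply It\^o's formula to $\phi(Y)$. The stochastic integrals are martingales, because $\phi'(Y_-)$ is bounded. Since $\phi''\ge2$ on $[0,\infty)$, the jump term $\phi(Y)-\phi(Y_-)-\phi'(Y_-)\Delta Y$ is at least $(\Delta Y)^2=(\bar Z^1-\bar Z^2)^2\Delta L$. Therefore
\[
\EE\phi(Y_T)\ge\EE\int_0^T\Big\{\tfrac12\phi''(Y)|Z^1-Z^2|^2+\tl(\bar Z^1-\bar Z^2)^2-\phi'(Y)(f^1-f^2)\Big\}dt .
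\]
Now insert
\[
f^1-f^2\le a\big(2+|Z^1|^2+|Z^2|^2\big)=a|Z^1-Z^2|^2+2a\big(1+\ip{Z^1}{Z^2}\big)
\]
and use \eqref{phi}.
\end{proof}

\begin{thm}\label{exist}
Under Assumptions \ref{asm1} and \ref{asm2}, system \Ric{\infty} has a proper solution. Thus $P$ and $N$ are bounded and nonnegative, and they are uniformly positive in the singular case. Moreover, a.e.,
\[
P_-+\bar Z\ge0,\qquad N_-+\bar\Lambda\ge0,\qquad|\bar Z|\le\|P\|_\infty,\qquad|\bar\Lambda|\le\|N\|_\infty .
\]
\end{thm}

\begin{proof}
By \eqref{mono}, $P^n$ and $N^n$ decrease to processes $P$ and $N$ with values in $[\eps_0g,K_0]$. Take $\cO$ and $a$ from Lemma \ref{ham} with $\eps=\eps_0$ and $K=K_0$. Then $\Theta^n\in\cO$ and $|h_n^+(t,\Theta^n_t)|\le a(1+|Z^n_t|^2)$ a.e.

\emph{The integrands converge.} Lemma \ref{energy} with $(Y^1,Y^2)=(P^n,0)$ gives
\[
\|(Z^n,\bar Z^n)\|_\cH^2\le\phi(K_0)+2Te^{2aK_0}.
\]
So a subsequence converges weakly in $\cH$ to some $(Z,\bar Z)$. For $l>n$, the same lemma with $(Y^1,Y^2)=(P^n,P^l)$ gives
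\[
\|(Z^n-Z^l,\bar Z^n-\bar Z^l)\|_\cH^2\le2\,\EE\int_0^T\big(e^{2a(P^n-P^l)}-1\big)\big(1+\ip{Z^n}{Z^l}\big)dt .
\]
Fix $n$ and let $l\to\infty$ along the subsequence. The weight $e^{2a(P^n-P^l)}-1$ tends boundedly to $\kappa_n=e^{2a(P^n-P)}-1$. Its product with $Z^n$ therefore converges strongly in $L^2(dt\otimes d\mathbb P)$, while $Z^l\to Z$ weakly. As the norm is weakly lower semicontinuous,
\[
\|(Z^n-Z,\bar Z^n-\bar Z)\|_\cH^2\le2\,\EE\int_0^T\kappa_n\big(1+\ip{Z^n}{Z}\big)dt\le2\|\kappa_n\|_{L^1}+2\|Z^n\|_{L^2}\|\kappa_nZ\|_{L^2}.
\]
The right side tends to $0$, because $\kappa_n\to0$ boundedly and $\|Z^n\|_{L^2}$ is bounded. In the same way $(\Lambda^n,\bar\Lambda^n)$ converges in $\cH$ to some $(\Lambda,\bar\Lambda)$.

\emph{The drifts converge.} Pass to a subsequence along which the four integrands converge a.e. Since $P^n$ and $N^n$ jump only at $\tau$, for a.e.\ $(t,\omega)$ we have
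\[
\Theta^n_t\to\hat\Theta_t:=(P_t,Z_t,\bar Z_t,N_t,\Lambda_t,\bar\Lambda_t)\in\cO .
\]
At such a point choose an integer $l\ge a(1+\sup_n|Z^n_t|)$. By Lemma \ref{ham}(ii) and the continuity of $h_l^+$, for $n\ge l$,
\[
h_n^+(t,\Theta_t^n)=h_l^+(t,\Theta^n_t)\longrightarrow h_l^+(t,\hat\Theta_t)=h_\infty^+(t,\hat\Theta_t).
\]
The bounds $a(1+|Z^n|^2)$ converge in $L^1(dt\otimes d\mathbb P)$, so the drifts are uniformly integrable and converge in $L^1$ too. The same applies to $h_n^-$.

\emph{The limit is a solution.} By these two steps and Doob's inequality, the right side of
\[
P^n_t=G+\int_t^Th_n^+(s,\Theta^n_s)\,ds-\int_t^TZ^n_s\,dW_s-\int_t^T\bar Z^n_s\,dM_s
\]
converges uniformly in $t$, in probability, and likewise for $N^n$. So $P$ and $N$ are c\`adl\`ag, $\hat\Theta=\Theta$ a.e., and \Ric{\infty} holds. The last four inequalities follow from Lemma \ref{ham}(i), applied to the intervals $[0,\|P\|_\infty]$ and $[0,\|N\|_\infty]$.
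\end{proof}

\section{Solution of the constrained LQ problem}\label{solve}

\begin{thm}\label{optimal}
Under Assumptions \ref{asm1} and \ref{asm2}, take any proper solution of \Ric{\infty} and any predictable minimizers $\xi^\pm$ of $H^\pm(s,\Theta_s,\cdot)$ over $\Gamma$. For every $(t,x)$, the closed-loop equation \eqref{closed} has a unique c\`adl\`ag solution with $X_t=x$. The feedback $u^*=\xi^+X_-^++\xi^-X_-^-$ is admissible and optimal, and
\[
V(t,x)=\tfrac12P_tx^{+,2}+\tfrac12N_tx^{-,2}.
\]
In particular, the proper solution is unique.
\end{thm}

\begin{proof}
Equation \eqref{closed} was solved before Lemma \ref{verify}. By that lemma, optimality and the formula for $V$ follow once $u^*$ is shown to be square integrable.

For the control $u^*$, the process $S$ is a nonnegative local martingale, hence a supermartingale. Let $\rho_i=T\wedge\inf\{s\ge t:\int_t^s|u^*|^2dr\ge i\}$. The control $u^*1_{(t,\rho_i]}$ is admissible, and its state equals $X$ on $[t,\rho_i]$. By \eqref{coercive} and \eqref{proper},
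\[
\eps\eps_0\,\EE\int_t^{\rho_i}|u^*|^2ds\le\eps\,\EE\Big[gX_{\rho_i}^2+\int_t^{\rho_i}\ip{Ru^*}{u^*}\,ds\Big]\le\EE S_{\rho_i}\le\EE S_t\le Kx^2 .
\]
Since $\rho_i\uparrow T$, monotone convergence gives $u^*\in\cU$.

Finally, $P_t=2V(t,1)$ and $N_t=2V(t,-1)$ determine $P$ and $N$. They therefore determine their martingale parts, and so the integrands in $\cH$.
\end{proof}

\section{Application to mean-variance portfolio selection}\label{portfolio}

The efficient frontier of \cite[Section 5]{D} follows from Theorem \ref{optimal} by a known scaling argument; compare \cite[Lemma 2.1]{CS}. Take $k=m=1$ and $\Gamma=\RR_+$, so that short sales are excluded. An investor who holds the amount $u$ in the stock has wealth
\[
dX_t=(r_tX_{t-}+B_tu_t)\,dt+\sigma_tu_t\,dW_t-\gamma_tu_t\,dM_t,\qquad X_0=x_0,\qquad B=b-r-\tl\gamma .
\]
The interest rate $r$ is bounded and deterministic. The rate of return $b$, the volatility $\sigma$ and the relative loss at default $\gamma$ are bounded and predictable. Assume that $\sigma^2$ is uniformly positive and that $\EE\int_0^TB_t^+dt>0$. With $G=1$ and $Q=R=0$ we are in the singular case.

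Put $\eta=\exp\int_0^Tr_s\,ds$. Then $X_T=x_0\eta+Y$, where $Y$ ranges over the cone $\mathcal K$ of terminal wealths attainable from zero capital. Since $\mathcal G_0$ is trivial, Theorem \ref{optimal} with $x=-1/\eta$ gives
\[
\nu:=N_0/\eta^2=\min_{Y\in\mathcal K}\EE(Y-1)^2>0,
\]
and the minimizer $Y^*$ is produced by the corresponding control $u^*$. The control $u=B^+$ produces a $Y\in\mathcal K$ with $\EE Y>0$. For every such $Y$,
\[
\nu\le\min_{s\ge0}\EE(sY-1)^2=\frac{\operatorname{Var}Y}{\operatorname{Var}Y+(\EE Y)^2}<1 .
\]
As $\nu<1$, we have $\EE Y^*>0$, and the first inequality is an equality for the positive multiples of $Y^*$. Hence, for every $z\ge x_0\eta$,
\[
\min\{\operatorname{Var}X_T:\ u\in\cU,\ \EE X_T=z\}=\frac{\nu}{1-\nu}\,(z-x_0\eta)^2,
\]
and the minimum is attained by the control $(z-x_0\eta)\,u^*/\EE Y^*$.

\end{document}
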